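# A Sharp Approximation Threshold for Minimum-Switch Identification of Switched Affine Systems under Sign-Invariant Convex Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of explaining input/output data by a switched affine model with the fewest switches, $k^*$, when the noise lies in a given set $\mathcal N$. Ozay, Sznaier, Lagoa and Camps solved it for $\ell_\infty$ bounded noise, and dynamic programming solves it for a single additive bound. We treat noise sets defined by amplitude bounds and by an arbitrary convex, downward closed constraint on the $q$th powers of the noise magnitudes, accessed through a separation oracle. The case $q=1$ covers the convex bodies that are invariant under sign changes of individual samples. For a fixed integer $q\ge1$ and fixed rationals $\alpha,\beta\ge1$, we find in polynomial time a model with at most $\alpha k^*$ switches and noise in $\beta\mathcal N$ whenever $1/\alpha+1/\beta^q\le1$. For every other pair we prove that the task is NP-hard. When the constraint consists of $m$ linear inequalities, the same convex relaxation gives $k^*+O(m\log(k^*+1))$ switches without enlarging $\mathcal N$ (up to a numerical tolerance if $q>1$). This is optimal up to the logarithmic factor unless P = NP. For $m\le1$ the relaxation is exact, which recovers the earlier results.**

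***Index Terms*—Approximation algorithms, computational complexity, hybrid systems, set membership identification.**

## I. Introduction and Motivation

Switched affine models describe processes whose dynamics change abruptly, as happens after a fault or at a cut in a video. A finite record can always be explained by switching at every sample. One therefore looks for the most economical explanation that respects what is known about the noise. In set membership identification this knowledge is a set $\mathcal N$ containing the noise sequence, and a natural measure of economy is the number of switches.

The main theorem of Ozay, Sznaier, Lagoa and Camps [1] states that a greedy sequence of linear programs minimizes this number when $\mathcal N$ is an $\ell_\infty$ ball. For other convex sets they propose a reweighted $\ell_1$ relaxation, whose guarantees need further conditions on the data; see also [2]. Building on dynamic programming [3], Ozay [4] later gave an exact polynomial-time algorithm for a single bound that adds over segments, such as an $\ell_q$ ball. An incremental version appears in [5]. General multiobjective schemes [6] handle several bounds approximately, in time exponential in their number. Work on minimum-norm optimization [7], [8] assumes that the norm is invariant under permutations. To our knowledge, no worst-case guarantee independent of the record length was available even for an energy bound on every sliding window.

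In this paper we determine which constant-factor guarantees are possible for the class of *$q$-convex* noise sets (Definition 1). This class contains boxes, weighted $\ell_q$ balls and arbitrary intersections of them. Fix an integer $q\ge1$ and rationals $\alpha,\beta\ge1$. Unless P = NP, a model with at most $\alpha$ times the optimal number of switches and noise in $\beta\mathcal N$ can be found in polynomial time, throughout the class, if and only if

$$\frac1\alpha+\frac1{\beta^{q}}\le 1. \tag{1}$$

Theorem 2 gives the algorithm and Theorem 4 the converse. For $m$ explicit inequalities, Theorem 3 keeps the noise set unchanged, up to a numerical tolerance when $q>1$, and loses only $O(m\log(k^*+1))$ switches. Its cases $m=0$ and $m=1$ are the exact results of [1] and [4]. Exactness stops there, since $m=2$ is already NP-hard. We also show that no constants $\alpha,\beta$ are achievable for arbitrary convex sets, unless P = NP.

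Several of the tools come from other areas. The relaxation is a flow formulation with perspective constraints, as in [9]. The first rounding adapts the filtering method of Lin and Vitter [10], which gives trade-offs of a similar form in fair clustering [11], [12]. The second adapts the halving procedure of Alon and Graur for necklace splitting [13]. The hardness proof is a long-code reduction, and Guruswami and Lee [14] proved a gap of a related type for hypergraph colorings.

## II. Preliminaries

### Notation and Definitions

Intervals $[s,s']$ consist of integers, $\mathbf 1$ is the vector of ones, and vector inequalities are componentwise. For $\eta\in\mathbb R^T$, the vector $|\eta|^q$ has entries $|\eta(t)|^q$.

We consider switched autoregressive exogenous models

$$y(t)=\mathbf r(t)^T\mathbf p(t)+\eta(t),\qquad t\in[1,T]. \tag{2}$$

The known regressor $\mathbf r(t)\in\mathbb R^n$ lists past outputs, past inputs and the constant 1. The dimension $n$ is part of the input.

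A *model* is a sequence $\mathbf p=(\mathbf p(1),\dots,\mathbf p(T))$, and its *residual* $\eta_{\mathbf p}$ is defined by (2). The model *switches at* $t$ if $\mathbf p(t)\ne\mathbf p(t+1)$. Its number of switches is $\mathrm{sw}(\mathbf p)$. A position $t$ is *inside* $[s,s']$ if $s\le t<s'$.

*Definition 1:* For $q\ge1$, a noise set is *$q$-convex* if it has the form

$$\mathcal N(\epsilon,K)=\{\eta\in\mathbb R^T:\ |\eta|\le\epsilon,\ |\eta|^q\in K\}.$$

Here $\epsilon\in\mathbb R_+^T$, and $K\subseteq\mathbb R_+^T$ is nonempty, closed, convex and *downward closed*: $0\le e'\le e\in K$ implies $e'\in K$.

The name comes from the theory of Banach lattices [15]. Every compact convex set $\mathcal N$ that is invariant under sign changes of individual samples is 1-convex, with $K=\mathcal N\cap\mathbb R_+^T$. The $\ell_\infty$ case is $K=\mathbb R_+^T$. Note that

$$\mathcal N(\epsilon,\beta^qK)\subseteq\beta\,\mathcal N(\epsilon,K)\qquad(\beta\ge1). \tag{3}$$

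## III. Problem Statement

*Problem 1:* **[Minimum Number of Switches]** Given the data and $\mathcal N=\mathcal N(\epsilon,K)$, minimize $\mathrm{sw}(\mathbf p)$ subject to $\eta_{\mathbf p}\in\mathcal N$.

A model with $\eta_{\mathbf p}\in\mathcal N$ is called *consistent*. Each sample can be fitted exactly on its own, so the optimal value $k^*$ exists and is at most $T-1$.

*Problem 2:* **[$(\alpha,\beta)$-Solution]** Find a model with $\mathrm{sw}(\mathbf p)\le\alpha k^*$ and $\eta_{\mathbf p}\in\beta\mathcal N$.

In all statements about running time, $q$ is a fixed positive integer, and the data and $\epsilon$ are rational. The set $K$ is given by a polynomial-time separation oracle, together with a rational $\omega>0$ such that $\omega\mathbf 1\in K$. An important special case is the *explicit* description

$$K=\{e\ge0:\ Ae\le\mathbf 1\},\qquad A\in\mathbb Q_+^{m\times T}. \tag{4}$$

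## IV. Identification With Minimum Number of Switches via Mixtures of Models

In this section we relax Problem 1 by asking only that a mixture of models satisfy the constraint $K$ on average. We then give two ways of turning a mixture into a single model.

### A. A Convex Relaxation

Fix $k\in[0,T-1]$, and form an acyclic graph on the nodes $(i,t)$ with $i\in[0,k+1]$ and $t\in[0,T]$. For $1\le i\le k+1$ and $1\le s\le s'\le T$, it has an arc $a$ from $(i-1,s-1)$ to $(i,s')$, which carries the interval $I_a=[s,s']$. Paths from $(0,0)$ to $(k+1,T)$ correspond to partitions of $[1,T]$ into $k+1$ intervals.

The program $\mathcal C_k$ asks for a unit flow $z\ge0$ between these two nodes, vectors $\mathbf P_a\in\mathbb R^n$, numbers $g_a(t)\ge0$ and a vector $e\in K$. With $v_a(t)=z_ay(t)-\mathbf r(t)^T\mathbf P_a$, the constraints are

$$|v_a(t)|\le z_a\epsilon(t),\qquad |v_a(t)|^q\le z_a^{q-1}g_a(t)\qquad(t\in I_a), \tag{5}$$

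$$\sum_{a:\,t\in I_a}g_a(t)\le e(t)\qquad(t\in[1,T]). \tag{6}$$

The program has polynomial size. It is convex because $z^{1-1/q}g^{1/q}$ is concave. For $q=1$ and explicit $K$ it is a linear program, and the Appendix treats its solution in general.

*Lemma 1:* The program $\mathcal C_{k^*}$ is feasible. Any feasible point of $\mathcal C_k$ yields polynomially many models $\mathbf p_j$, with residuals $\eta_j$ and weights $\lambda_j>0$ summing to one, such that

$$\mathrm{sw}(\mathbf p_j)\le k,\qquad|\eta_j|\le\epsilon,\qquad\sum_j\lambda_j|\eta_j|^q\le e. \tag{7}$$

*Proof:* For the first claim, send the flow along the path of an optimal model. On that path let $\mathbf P_a$ be the parameter used on $I_a$, and let $g_a=|v_a|^q$. Set the variables of all other arcs to zero, and let $e$ be the vector of $q$th powers of the residual magnitudes.

For the second claim, decompose $z$ into at most as many paths as there are arcs, with weights $\lambda_j$. Let $\mathbf p_j$ equal $\mathbf P_a/z_a$ on $I_a$ for every arc $a$ of path $j$. Its residual there is $v_a/z_a$, so $|\eta_j|\le\epsilon$. Each path has exactly one arc whose interval contains $t$. Hence

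$$\sum_j\lambda_j|\eta_j(t)|^q=\sum_{a:\,t\in I_a,\ z_a>0}z_a\,|v_a(t)/z_a|^q\le e(t).\qquad\blacksquare$$

In particular, the least $k$ for which $\mathcal C_k$ is feasible is a lower bound on $k^*$.

### B. A Greedy Rounding for General $q$-Convex Sets

Averaging the whole mixture would give a consistent model, but that model could inherit the switches of every member. Instead, we cut the horizon into blocks on which most of the mixture is constant, and average only that part. Define

$$x(t)=\sum_{j:\ \mathbf p_j\text{ switches at }t}\lambda_j,\qquad x(I)=\sum_{t\text{ inside }I}x(t).$$

By (7), $x([1,T])\le k$. The procedure is given in Table I.

**TABLE I. Greedy Rounding with Parameter $\theta\in[0,1)$**

| Step | Action |
|---|---|
| 1 | Set $\tau_0=1$ and $\ell=0$. |
| 2 | While some $t\in[\tau_\ell+1,T]$ has $x([\tau_\ell,t])>\theta$, let $\tau_{\ell+1}$ be the least such $t$ and increase $\ell$ by one. |
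| 3 | Form the blocks $[\tau_i,\tau_{i+1}-1]$ for $i<\ell$, and $[\tau_\ell,T]$. |
| 4 | For each block $B$, let $J_B$ index the models with no switch inside $B$, and let $\Lambda_B=\sum_{j\in J_B}\lambda_j$. |
| 5 | Return $\mathbf p(t)=\Lambda_B^{-1}\sum_{j\in J_B}\lambda_j\mathbf p_j(t)$ for $t\in B$. |

*Theorem 1:* Applied to a feasible point of $\mathcal C_k$, the procedure returns a model with

$$\eta_{\mathbf p}\in\mathcal N\big(\epsilon,(1-\theta)^{-1}K\big).$$

Either this model has no switch, or $\theta\,\mathrm{sw}(\mathbf p)<k$.

*Proof:* By construction, every block satisfies $x(B)\le\theta$. The models that switch inside $B$ have total weight at most $x(B)$, so $\Lambda_B\ge1-\theta$.

The returned model is constant on $B$. Its residual there is the corresponding convex combination of the $\eta_j$. Thus $|\eta_{\mathbf p}|\le\epsilon$, and for $t\in B$ Jensen's inequality gives

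$$|\eta_{\mathbf p}(t)|^q\le\frac1{\Lambda_B}\sum_{j\in J_B}\lambda_j|\eta_j(t)|^q\le\frac{e(t)}{1-\theta}.$$

Since $K$ is downward closed, the first claim follows.

The model has at most $\ell$ switches. The $\ell$ intervals $[\tau_i,\tau_{i+1}]$ have disjoint sets of inside positions, and each has $x$-value greater than $\theta$. So $\ell\ge1$ implies $\ell\theta<x([1,T])\le k$. ∎

The strict inequality in Theorem 1 leaves room for numerical error. This is why the boundary of (1) is also attained.

*Theorem 2:* Let $q$ be a fixed positive integer, and let $\alpha,\beta\ge1$ be fixed rationals satisfying (1). For $q$-convex noise sets given as in Section III, an $(\alpha,\beta)$-solution can be computed in polynomial time. It also satisfies the original amplitude bounds $|\eta_{\mathbf p}|\le\epsilon$.

*Proof:* Write $\alpha=\alpha_1/\alpha_2$ with positive integers, and put $\delta=1/(\alpha(\alpha_1T+1))$. Run the algorithm of Lemma 2 in the Appendix for $k=0,1,\dots$ until it returns a point. By Lemma 1 this happens at some $k\le k^*$. The point is feasible for $\mathcal C_k$ with $(1+\delta)K$ in place of $K$.

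Apply Theorem 1 with $\theta=k/(\alpha k+1/\alpha_2)$. If the resulting model has a switch, then $\alpha_2\,\mathrm{sw}(\mathbf p)<\alpha_1k+1$. Both sides are integers, so $\mathrm{sw}(\mathbf p)\le\alpha k\le\alpha k^*$.

Moreover,

$$\frac1\alpha-\theta=\frac1{\alpha(\alpha_1k+1)}\ge\delta.$$

Together with (1), this gives $1-\theta\ge\beta^{-q}+\delta\ge(1+\delta)\beta^{-q}$. Hence $\eta_{\mathbf p}\in\mathcal N(\epsilon,\beta^qK)$, and (3) completes the proof. ∎

*Remark 1:* One mixture serves all values of $\theta$. The choice $\theta=k/(k+1)$ gives at most $k$ switches with noise in $\mathcal N(\epsilon,(k+1)K)$. If $K=\mathbb R_+^T$, this set is $\mathcal N$ itself, so the least feasible $k$ yields an optimal model. This is the $\ell_\infty$ result of [1].

### C. The Case of Finitely Many Inequalities

When $K$ has the form (4), the noise set need not be enlarged, and the loss in the number of switches is additive.

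*Theorem 3:* Let $K$ be given by $m$ inequalities as in (4). From a feasible point of $\mathcal C_k$ one can construct a consistent model with

$$\mathrm{sw}(\mathbf p)\le\begin{cases}k,& m\le1\text{ or }k=0,\\ k+m(3+\log_2k),&\text{otherwise.}\end{cases}$$

For $q=1$, a consistent model satisfying this bound with $k=k^*$ can be computed in polynomial time. For a fixed integer $q\ge2$ and rational $\delta\in(0,1)$, the same holds with noise in $\mathcal N(\epsilon,(1+\delta)K)$, in time polynomial in the input size and $\log(1/\delta)$.

*Proof:* Take the mixture of Lemma 1. If $m\le1$, then by (7) one of its members is consistent. If $k=0$, its average is constant and consistent. Assume from now on that $m\ge2$ and $k\ge1$.

We maintain a partition $\mathcal B$ of $[1,T]$ into intervals, with a probability vector $\lambda^B$ on the models for each $B\in\mathcal B$. Let $s(B,j)$ be the number of switches of $\mathbf p_j$ inside $B$. The invariants are

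$$\sum_{B}\sum_j\lambda^B_j\sum_{t\in B}A_{it}|\eta_j(t)|^q\le1\qquad(i\in[1,m]), \tag{8}$$

$$\sum_B\sum_j\lambda^B_j\,s(B,j)\le k. \tag{9}$$

By (7), they hold for the single block $[1,T]$ with weights $\lambda$.

*Reduction.* Minimize the left side of (9) subject to (8), over probability vectors whose supports are contained in the current ones. Take a basic optimal solution. Both invariants are preserved.

In standard form this linear program has $|\mathcal B|+m$ equations, so at most $|\mathcal B|+m$ weights are positive. Every block has at least one positive weight. Therefore at most $m$ blocks are *mixed*, meaning that they have more than one.

*Cutting.* Let $W(B)$ be the set of positions inside $B$ at which some model in the support of $\lambda^B$ switches. Call $B$ *active* if it is mixed and $W(B)\ne\emptyset$.

Begin with one reduction. It leaves at most $m+1$ models, so $|W([1,T])|\le(m+1)k$. Then repeat the following round while an active block exists:

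1. Cut each active block $B$ between $t$ and $t+1$, where $t$ is a median element of $W(B)$. Both parts inherit $\lambda^B$.
2. Perform a reduction.

A cut leaves the left side of (8) unchanged and does not increase that of (9). Each part $B'$ has $|W(B')|\le|W(B)|/2$. Reductions only shrink supports, so they never enlarge $W$, and inactive blocks remain inactive.

*Counting.* At the start of round $\ell$ there are at most $\min(m,2^{\ell-1})$ active blocks, and each has $|W|\le(m+1)k/2^{\ell-1}$. Hence there are at most $1+\log_2((m+1)k)$ rounds.

Let $h=\lfloor\log_2m\rfloor+1$, so that $m+1\le2^h\le2m$. The first $h$ rounds make fewer than $2m$ cuts. At most $1+\log_2k$ rounds remain, with at most $m$ cuts each. In total there are at most $m(3+\log_2k)$ cuts.

*Output.* When no block is active, set $\mathbf p(t)=\sum_j\lambda^B_j\mathbf p_j(t)$ for $t\in B$. Jensen's inequality, (7) and (8) show that $\mathbf p$ is consistent. On a mixed block $\mathbf p$ is constant, and on any other block it coincides with one of the $\mathbf p_j$. By (9), it has at most $k$ switches inside blocks. Adding the cuts gives the bound.

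For the running time, use the first $k\le k^*$ at which Lemma 2 returns a point. When $q\ge2$, replace $A$ by $A/(1+\delta)$ in the construction above. The linear programs depend on earlier rounds only through the blocks and supports, so their size stays polynomial. Finally, the bound is nondecreasing in $k$. ∎

Thus, for a consistent model, the ratio to the optimum tends to one whenever $k^*\to\infty$ and $m=o(k^*/\log k^*)$.

### D. Extension to Multi-Output Models

Lemma 1 and the constructions in Theorems 1 and 3 use two properties of the residual: it is affine in the parameter, and its magnitude is a convex, positively homogeneous function. They remain valid for vector outputs, with $|\eta(t)|$ read as any norm of the residual at time $t$.

## V. Optimality of the Guarantees

In this section we show that the bounds above are essentially the best possible. All instances have $n=1$ and $\mathbf r(t)=1$, so a model is a piecewise constant scalar sequence $p$.

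The *spike record* with $M$ spikes has $T=2M+1$, with $y(t)=1$ at even times (the spikes) and $y(t)=0$ at odd times. A spike $t$ is *isolated* if the model switches at both $t-1$ and $t$. Distinct isolated spikes use distinct switches. A spike that is not isolated shares its parameter with an adjacent odd time.

### A. The Threshold Is Sharp

*Theorem 4:* Let $q$ be a positive integer, and let $\alpha,\beta\ge1$ be constants with $1/\alpha+1/\beta^q>1$. Computing an $(\alpha,\beta)$-solution for $q$-convex noise sets is NP-hard. This holds even for spike records and explicit sets (4) in which each inequality involves a bounded number of samples.

*Proof:* Choose a rational $\rho=b/c$, with $b,c$ positive integers, such that

$$1-\beta^{-q}<\rho<1/\alpha.$$

Then choose a rational $\gamma\in(0,1/\beta)$ so small that

$$\Delta=(1/\beta-\gamma)^q-\gamma-(1-\rho)>0.$$

Put $\kappa=1-\alpha\rho>0$. We reduce from Label Cover (Lemma 3 in the Appendix) with $\zeta=4\kappa\Delta^2$.

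*Construction.* Let $X=[1,c]^\Sigma$. Use a spike record with $M=|U||X|$ spikes, indexed by the pairs $(u,\xi)\in U\times X$. Set $\epsilon=\gamma$ at odd times and $\epsilon=1$ at spikes.

A vector $e\ge0$ belongs to $K$ if the following holds for every $v\in V$. There exist $\nu_v\in\mathbb R_+^{\Sigma'}$ and, for each neighbor $u$ of $v$, a vector $\mu_{uv}\in\mathbb R_+^\Sigma$. Each of these vectors has sum at most one, and

$$\mu_{uv}(a)\le\nu_v(\pi_{uv}(a))\qquad(a\in\Sigma), \tag{10}$$

$$e(u,\xi)\le\gamma+\sum_{a:\ \xi_a>b}\mu_{uv}(a)\qquad(\xi\in X). \tag{11}$$

The condition for one $v$ is the projection of a rational polytope of bounded size, so its inequalities can be listed in constant time. The projection is downward closed and contains $\gamma\mathbf 1$. Hence negative coefficients can be replaced by zero, and right sides can be normalized to one. This puts $K$ in the form (4).

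*Completeness.* Suppose that a labeling $\sigma$ satisfies every edge. Let $p=1$ at the spikes $(u,\xi)$ with $\xi_{\sigma(u)}\le b$, and let $p=0$ at all other times. This model has $2\rho M$ switches. Its residual is 1 at the spikes with $\xi_{\sigma(u)}>b$, and 0 elsewhere. Unit masses $\mu_{uv}$ at $\sigma(u)$ and $\nu_v$ at $\sigma(v)$ verify (10) and (11). Hence $k^*\le2\rho M$.

*Soundness.* Suppose that some model has at most $2\alpha\rho M$ switches and a residual $\eta\in\beta\mathcal N$. Then $e=|\eta/\beta|^q$ lies in $K$. Fix vectors $\mu_{uv},\nu_v$ that witness this.

Let $X_u$ be the set of $\xi$ for which $(u,\xi)$ is not isolated, and let $\kappa_u=|X_u|/|X|$. At most $\alpha\rho M$ spikes are isolated, so the average of $\kappa_u$ over $U$ is at least $\kappa$.

At odd times $|p(t)|\le\beta\gamma$. Therefore $e(u,\xi)\ge(1/\beta-\gamma)^q$ for all $\xi\in X_u$. Define $\chi_a(\xi)$ to be $\rho$ if $\xi_a>b$, and $\rho-1$ otherwise. Then (11) gives, for every edge $(u,v)$,

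$$\sum_a\mu_{uv}(a)\chi_a(\xi)\ge\Delta\qquad(\xi\in X_u). \tag{12}$$

For $\kappa_u>0$, let $w_u(a)$ be the mean of $\chi_a$ over $X_u$. Averaging (12) and applying the Cauchy–Schwarz inequality gives

$$\sum_a\mu_{uv}(a)w_u(a)^2\ge\Delta^2. \tag{13}$$

Under the uniform distribution on $X$, the functions $\chi_a$ are orthogonal, with squared norm $\rho(1-\rho)\le1/4$. The indicator of $X_u$ has squared norm $\kappa_u$, and its inner product with $\chi_a$ is $\kappa_uw_u(a)$. Bessel's inequality therefore yields

$$\sum_a4\kappa_uw_u(a)^2\le1.$$

We can thus label the vertices independently at random as follows. Each $u$ with $\kappa_u>0$ receives label $a$ with probability at least $4\kappa_uw_u(a)^2$. Each $v$ receives label $a'$ with probability at least $\nu_v(a')$. All remaining choices are arbitrary.

By (10) and (13), an edge $(u,v)$ with $\kappa_u>0$ is satisfied with probability at least

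$$\sum_a4\kappa_uw_u(a)^2\,\nu_v(\pi_{uv}(a))\ge4\kappa_u\Delta^2.$$

The lower bound $4\kappa_u\Delta^2$ is trivial when $\kappa_u=0$. All vertices of $U$ have the same degree, so some labeling satisfies at least a fraction $4\kappa\Delta^2=\zeta$ of the edges.

Consequently, an $(\alpha,\beta)$-solution has at most $2\alpha\rho M$ switches in the first case of Lemma 3, and more than $2\alpha\rho M$ in the second. ∎

### B. The Additive Loss and the Role of Sign Invariance

*Proposition 1:* For every positive integer $q$ and every even $m\ge2$, it is NP-hard to find a consistent model with fewer than $k^*+m$ switches when $K$ is given by $m$ inequalities.

*Proof:* Let $w_1,\dots,w_{2h}$ be positive integers with sum $2S$. It is NP-complete to decide whether some $h$ of them sum to $S$ [16, problem SP12].

Take a spike record with $m/2$ groups of $2h$ spikes. Set $\epsilon=0$ at odd times and $\epsilon=1$ at spikes. On the spikes $t_1,\dots,t_{2h}$ of each group, impose

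$$\sum_iw_ie(t_i)\le S,\qquad\sum_i(2S-w_i)e(t_i)\le2Sh-S.$$

In a consistent model, every spike that is not isolated has residual 1. Adding the two inequalities shows that a group has at most $h$ such spikes. If it has exactly $h$, both inequalities are tight, and the corresponding $w_i$ sum to $S$.

Hence $k^*\ge mh+m$ if no suitable subset exists. If one exists, fit exactly the $h$ spikes outside it in each group, and set $p=0$ elsewhere. This gives $k^*\le mh$. An additive error below $m$ would distinguish the two cases. ∎

*Proposition 2:* If $\mathcal N$ may be any centrally symmetric polytope, then computing an $(\alpha,\beta)$-solution is NP-hard for all constants $\alpha,\beta\ge1$.

*Proof:* For a solvable rational system $Fw=f$, it is NP-hard to approximate the least number of nonzero entries of a solution within any constant factor [17].

Let $w^0$ be any solution. Set $y(2i)=w^0_i$, and set $y=0$ at odd times. Let $\mathcal N$ consist of the sequences that vanish at odd times, are bounded by $R$ in magnitude, and whose even entries form a vector in $\ker F$. A sparsest solution $w^*$ uses linearly independent columns of $F$. By Cramer's rule, we can therefore choose $R\ge\|w^0-w^*\|_\infty$ of polynomial bit length.

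Any model with residual in $\beta\mathcal N$ vanishes at odd times, and its even entries solve $Fw=f$. Its number of switches is twice the number of nonzero entries of that solution. The model defined by $w^*$ is consistent. So an $(\alpha,\beta)$-solution gives an $\alpha$-approximation of the sparsest solution. ∎

## VI. Examples

*Example 1:* This example compares Theorem 2 with the earlier exact methods. Let $T=L^2$, and suppose that the noise has energy at most 1 in every window of $L$ consecutive samples. This set is 2-convex.

To use [1] or [4], one could enclose it in the unit $\ell_\infty$ ball or in the $\ell_2$ ball of radius $\sqrt L$. Both radii are the smallest possible. Both balls contain a sequence with $L$ consecutive ones, so either enclosure certifies only $\beta=\sqrt L=T^{1/4}$. Theorem 2 gives at most $2k^*$ switches with every window energy at most 2, for every $T$.

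*Example 2:* This example shows that both estimates in Theorem 1 are tight. Take $y=\epsilon=(0,1,0,1,0)$, $\mathbf r(t)=1$ and $q=1$, with the constraints $e(2)\le1/2$ and $e(4)\le1/2$. Then $k^*=4$.

The equal mixture of $(0,1,0,0,0)$ and $(0,0,0,1,0)$ is feasible for $\mathcal C_2$, and it has $x(t)=1/2$ at all four positions. For $\theta=1/2$, Table I returns the zero model, whose residual needs exactly the factor $(1-\theta)^{-1}=2$. For $\theta<1/2$ it returns $(0,\frac12,0,\frac12,0)$. This model has four switches, and the bound $k/\theta$ tends to four as $\theta\to1/2$.

## VII. Conclusions and Future Work

We extended the $\ell_\infty$ theorem of [1] to all $q$-convex noise sets, with an approximation guarantee in place of exactness. Some such loss is unavoidable unless P = NP. Under that assumption, condition (1) describes exactly the constant factors achievable in polynomial time, and the additive loss for $m$ inequalities is determined up to a logarithmic factor.

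Three questions remain open here: whether the logarithm in Theorem 3 can be removed, how $\beta$ must grow with the problem size when $\alpha=1$, and which models of correlated noise admit similar guarantees. The program $\mathcal C_k$ is polynomial in size but large, and we have not evaluated it numerically.

## Appendix: Background Results on Computation

We use two results of Grötschel, Lovász and Schrijver [18].

- For rational polyhedra defined by inequalities of known bounded bit length, separation and linear optimization are polynomially equivalent (Theorem 6.4.9).
- Given a separation oracle for a closed convex set in a ball of radius $R$, the ellipsoid method either finds a point of the set or certifies that its volume is below a prescribed $V_0$. Its time is polynomial in the dimension and the bit lengths of $R$ and $V_0$ (Theorem 3.2.1).

*Lemma 2:* Under the conventions of Section III, let $\delta\in(0,1)$ be rational. There is an algorithm that either certifies that $\mathcal C_k$ is infeasible, or returns a rational feasible point of $\mathcal C_k$ with $K$ replaced by $(1+\delta)K$. Its time is polynomial in the input size and $\log(1/\delta)$. If $q=1$ and $K$ is explicit, one can take $\delta=0$.

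*Proof:* In the last case $\mathcal C_k$ is a linear program. In general, put $\bar\epsilon=\max_t\epsilon(t)$ and $\upsilon=\omega\delta/2$.

If $q=1$, the constraints (5) are already linear. If $q\ge2$, let $\phi(s)=|s|^q$. Let $G$ be a uniform grid on $[-\bar\epsilon,\bar\epsilon]$, containing both endpoints, with spacing at most $\upsilon/(2q(1+\bar\epsilon)^{q-1})$. Replace the second inequality in (5) by

$$g_a(t)\ge z_a\phi(s_0)+\phi'(s_0)\big(v_a(t)-z_as_0\big)\qquad(s_0\in G). \tag{14}$$

On $[-\bar\epsilon,\bar\epsilon]$, the maximum of the tangents to $\phi$ at the grid points lies between $\phi-\upsilon$ and $\phi$. So (14) relaxes (5), and adding $\upsilon z_a$ to $g_a(t)$ restores (5).

The inequalities (14) have polynomial bit length, and they can be separated in polynomial time once the other linear constraints have been checked. If $z_a=0$, they say only that $g_a(t)\ge0$. If $z_a>0$, the largest right side occurs at a grid point adjacent to $v_a(t)/z_a$.

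Let $\Pi$ be the set of vectors $e$ for which the linearized constraints, without $e\in K$, have a solution. By the first result above, we can optimize over $\Pi$ and hence separate from it. Thus we have a separation oracle for

$$Z=\Pi\cap(1+\delta/2)K\cap[0,\bar\epsilon^{\,q}+\upsilon]^T.$$

Suppose that $\mathcal C_k$ is feasible. Taking each $g_a(t)$ and then $e$ as small as possible gives a feasible $e^*\le\bar\epsilon^{\,q}\mathbf 1$. The set $\Pi$ is upward closed, $K$ is convex and downward closed, and $\upsilon\mathbf 1\in(\delta/2)K$. Hence $Z$ contains the cube $e^*+[0,\upsilon]^T$.

Run the ellipsoid method with $V_0=\upsilon^T/2$. It either certifies that $\mathcal C_k$ is infeasible or returns some $e\in Z$. In the second case, recover the other variables by linear optimization, and add $\upsilon z_a$ to each $g_a(t)$. Since $\sum_{a:\,t\in I_a}z_a=1$, constraints (5) and (6) then hold with $e+\upsilon\mathbf 1\in(1+\delta)K$. ∎

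A *Label Cover* instance consists of a bipartite graph $(U,V,E)$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ assigns an element of $\Sigma$ to each $u\in U$ and an element of $\Sigma'$ to each $v\in V$. It satisfies the edge $(u,v)$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The next result follows from the PCP theorem [19] and parallel repetition [20], applied to the regular instances of [21].

*Lemma 3 ([19]–[21]):* For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ and positive integers $d,d'$ with the following property. For instances in which all vertices of $U$ have degree $d$ and all vertices of $V$ have degree $d'$, it is NP-hard to distinguish between two cases:

1. Some labeling satisfies every edge.
2. Every labeling satisfies less than a fraction $\zeta$ of the edges.
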